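# Learning Rational Functions without Normal Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational functions with a given domain are known to be learnable from polynomial time and data when they are represented by transducers with look-ahead in diagonal-minimal normal form. We prove that the same holds for arbitrary functional transducers, with no restriction on nondeterminism or ambiguity. These can be superpolynomially smaller than all equivalent unambiguous transducers or transducers with look-ahead. The learner is deterministic and returns a functional transducer.

## 1 Introduction

In Gold's model of learning from polynomial time and data [10,14], a learner must run in polynomial time and identify the target from every sample that includes a certain characteristic sample. The characteristic sample must be polynomial in the size of the target's representation. The more succinct the representation, the stronger a positive result is.

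For transformations of words, the basic positive result concerns subsequential transducers [18], with a deterministic finite automaton (DFA) for the domain given to the learner [19]. Boiret, Lemay and Niehren [5] extended it to all rational functions. Their bound refers to one particular deterministic transducer with look-ahead (DT$_\ell$) for the target, its diagonal-minimal normal form. They asked whether other representations give negative results.

Later work covers the minimization of bimachines [8], and query learning for deterministic transducers over monoids [2] and for transducers with origin information [6]. Mendoza-Drosik [17] infers a subclass of the unambiguous transducers, with a convergence proof that uses all inputs of length up to twice the number of states. Unambiguous machines can also be treated as multiplicity automata [4], at a cost polynomial in the rank of a Hankel matrix. None of this gives a polynomial bound for functional transducers, the machines by which rational functions are defined. Their Hankel rank can be superpolynomial (Example 1), and for nondeterministic finite automata (NFAs) the known result is negative [14].

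In this paper we show that, with the domain given as in [5], rational functions are learnable from polynomial time and data in the size of *any* functional transducer defining them (Theorem 4). The bound therefore also holds for every representation that translates polynomially into functional transducers. As a by-product, regular languages are learnable from data polynomial in the sizes of an NFA for the language and an NFA for its complement.

In the main case, our learner reads some input words of the sample as descriptions of transducers. The model permits this, but it also lets an adversary enlarge the sample, a feature meant to defeat such coding [11]. The adversary can add descriptions of wrong transducers that agree with all the examples, and there may be too many of these to refute in advance. Our main contribution is a certificate with which a correct transducer defeats every wrong one, using only polynomially many examples fixed beforehand.

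The construction borrows three ideas from complexity theory: the Lovász number as an efficient separator of cliques from colorings [23], the combination of a hybrid argument with the minimax theorem, as in [7], and the comparison of two claimed game values by playing sparse strategies against each other [1,15,9].

**Outline.** Section 2 recalls rational functions and the learning model. Section 3 associates games with Boolean functions on words, and Section 4 turns strategies for these games into certificates. Section 5 gives the learning algorithm and Section 6 its characteristic samples.

## 2 Rational Functions

We fix finite nonempty alphabets $\Sigma$ and $\Delta$. Words over $\Sigma$ are ordered by length, and words of equal length lexicographically.

A *transducer* $M$ has a finite nonempty set of states, some of them initial. It has finitely many rules $q\xrightarrow{a/w}q'$ and final outputs $q\xrightarrow{w}$, where $a\in\Sigma$ and $w\in\Delta^*$. Its accepting runs define a relation $[\![M]\!]\subseteq\Sigma^*\times\Delta^*$. If this relation is a partial function, we call $M$ *functional* and the function *rational*, and we write $M(u)$ for its value and $dom(M)$ for its domain. A transducer is *unambiguous* if no input has two accepting runs.

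The size $|M|$ counts states, rules, final outputs and the letters of all output words. Thus $|M(u)|\le(|u|+1)|M|$.

Throughout, $D$ is a complete DFA with $d$ states. A *sample* is a finite partial function from $L(D)$ to $\Delta^*$, and its size is the sum of $|u|+|w|+1$ over its examples $(u,w)$. A sample $S\subseteq\tau$ is *characteristic* for $\tau$ if the learner returns a representation of $\tau$ on every sample $S'$ with $S\subseteq S'\subseteq\tau$. Identification *from polynomial time and data* requires a polynomial-time learner, and characteristic samples of size polynomial in the size of the target's representation.

**Theorem 1 (Boiret, Lemay and Niehren [5]).** *For every DFA $D$, the rational functions with domain $L(D)$ are identifiable from polynomial time and data when represented by their diagonal-minimal DT$_\ell$.*

A DT$_\ell$ annotates its input with a right-to-left DFA and then applies a deterministic transducer. Guessing the annotation turns it into an unambiguous transducer of polynomial size. The following variant of a construction of Razborov [20] shows that functional transducers are more succinct.

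*Example 1.* Cut each word of $\{0,1\}^{2k^2}$ into blocks $x_1,\dots,x_k,y_1,\dots,y_k$ of length $k$. Let $\tau_k$ map it to the letter $a$ if $x_i\ne y_i$ for all $i$. All other words of $\{0,1\}^*$ are mapped to $\varepsilon$.

This function has a functional transducer of size $2^{O(k)}$. To output $\varepsilon$, it checks that the length is wrong, or guesses $i$ and the common value of $x_i$ and $y_i$. To output $a$, it guesses a tuple of maps $h_i:\{0,1\}^k\to\{0,1\}$ from a fixed list, and checks that $h_i(x_i)=0$ and $h_i(y_i)=1$ for all $i$. A random tuple works for a given word of $\tau_k^{-1}(a)$ with probability $4^{-k}$. By the union bound, some list of $2k^24^k$ tuples works for all of them.

Now consider the matrix of the numbers $|\tau_k(uv)|$ for $|u|=|v|=k^2$. It is the $k$-th tensor power of the invertible $2^k\times2^k$ matrix with zeros on the diagonal and ones elsewhere, so its rank is $2^{k^2}$. In an unambiguous transducer, the runs that pass through a given state after $u$ contribute a matrix of rank at most 2. Hence every unambiguous transducer for $\tau_k$ has at least $2^{k^2-1}$ states, and every DT$_\ell$ has size $2^{\Omega(k^2)}$. □

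A *hypothesis* is a functional transducer whose domain is contained in $L(D)$. Two partial functions, or two hypotheses, *conflict* at a word if both are defined there and their values differ.

**Theorem 2 (Gurari and Ibarra [13]; see also [3]).** *Functionality of a transducer is decidable in polynomial time.*

Since $D$ is deterministic, hypotheses can thus be recognized in polynomial time. A *reduct* of a word is obtained by deleting one nonempty factor. The next lemma is the classical pumping argument for functionality [21].

**Lemma 1.** *If hypotheses with $n$ and $n'$ states conflict at $u$ but at no reduct of $u$, then $|u|<2nn'$.*

*Proof.* Otherwise, take an accepting run of each on $u$. Some pair of states occurs three times, which gives $u=u_1u_2u_3u_4$ with $u_2$ and $u_3$ nonempty loops in both runs. For either hypothesis $C$, we have in the free group over $\Delta$
$$C(u)=C(u_1u_2u_4)\,C(u_1u_4)^{-1}\,C(u_1u_3u_4).$$
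The right-hand side involves only reducts, so it is the same for both hypotheses, a contradiction. □

Given a list of hypotheses, the procedure UNION starts with a transducer for the empty function. It goes through the list in order and adds each hypothesis by disjoint union, provided the result is functional. It runs in polynomial time by Theorem 2.

**Lemma 2.** *Let $\tau$ be a function with domain $L(D)$. If the union of the functions in some initial part of the list is $\tau$, then UNION returns a transducer for $\tau$.*

*Proof.* The whole initial part is added. A later hypothesis is added only if it has no conflict with $\tau$. Its domain lies in $L(D)$, so it is then contained in $\tau$. □

## 3 Games for Boolean Functions

In this section and the next, we fix a length $m$ and study partial functions $f:\Sigma^m\to\{0,1\}$. They will later describe single output letters of a transducer.

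A *point* is a pair $(u,v)$ with $uv\in\Sigma^m$. Its *row* is $u$, its *column* is $v$, and its *level* is $|v|$. A *play* is a sequence $P=(u_1,v_1)\cdots(u_t,v_t)$ of points of one level, with repetitions allowed. Its *entries* are the words $u_jv_h$ with $1\le h\le j\le t$.

Let $f$ be defined on the entries of $P$, and let $0\le i\le t$. The graph $G_i^f(P)$ has vertices $1,\dots,t$. Two vertices $h<j$ are adjacent if either

- $h\le i$ and $f(u_jv_h)=f(u_hv_h)$, or
- $h>i$ and $f(u_jv_h)\ne f(u_hv_h)$.

In particular, $G_0^f(P)$ is the complement of $G_t^f(P)$. Changing the value at a suitable diagonal entry has the same effect as shifting $i$.

**Lemma 3.** *Let $f$ and $g$ be defined on the entries of $P$, and let $0\le i<t$. Suppose that, for $h\le j$, we have $f(u_jv_h)\neq g(u_jv_h)$ exactly when $h=j=i+1$. Then $G_i^f(P)=G_{i+1}^g(P)$.*

*Proof.* Consider $h<j$. If $h\ne i+1$, both graphs apply the same condition to the same values. If $h=i+1$, the conditions are $f(u_jv_h)\ne f(u_hv_h)$ and $g(u_jv_h)=g(u_hv_h)$. These are equivalent because the values are Boolean. □

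**Theorem 3 (Lovász [16]; Grötschel, Lovász and Schrijver [12]).** *The Lovász number $\vartheta(G)>0$ of a graph with $t\geq1$ vertices has the following properties. If the vertices can be partitioned into at most $r$ cliques, then $\vartheta(G)\le r$. The complement $\overline G$ satisfies $\vartheta(G)\vartheta(\overline G)\ge t$. A rational number $\tilde\vartheta(G)$ within $1/2$ of $\vartheta(G)$ is computable in deterministic polynomial time.*

We fix one algorithm for $\tilde\vartheta$. For an integer $r\ge1$, put
$$t=(r+1)^2+1,\qquad \eta=\frac1{8t}.$$
For plays of length $t$, let $R_i^f(P)=1$ if $\tilde\vartheta(G_i^f(P))>r+1/2$, and $R_i^f(P)=0$ otherwise. An *obstruction to $r$* for $f$ is a play of length $t$ with $R_t^f(P)=1$. The *order* of a total function $f$ is the least $r\ge1$ without an obstruction. It exists by part (a) below.

**Lemma 4.** *Let $f$ be total.*

*(a) Let $N_0,N_1$ be NFAs with $r$ states altogether, such that $N_b$ accepts a word $w\in\Sigma^m$ exactly when $f(w)=b$. Then there is no obstruction to $r$.*

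*(b) If there is no obstruction to $r$, then $R_0^f(P)=1$ and $R_t^f(P)=0$ for all plays of length $t$.*

*Proof.* (a) For each point $(u_h,v_h)$, choose an accepting run on $u_hv_h$ and record its state after $u_h$. If $h<j$ record the same state of $N_b$, then $N_b$ accepts $u_jv_h$, so $f(u_jv_h)=b=f(u_hv_h)$. The recorded states thus partition $G_t^f(P)$ into at most $r$ cliques, and $R_t^f(P)=0$.

(b) From $R_t^f(P)=0$ we get $\vartheta(G_t^f(P))\le r+1$. Hence $\vartheta(G_0^f(P))\ge t/(r+1)>r+1$, and $R_0^f(P)=1$. □

Let $f$ be total of order $r$. For $y\in\Sigma^{\le m}$ and $0\le i\le t$, we define a zero-sum game with simultaneous moves.

- Max chooses a sequence $\alpha$ of $i$ points of level $|y|$, all with columns at most $y$.
- Min chooses a sequence $\beta$ of $t-i$ arbitrary points of level $|y|$.
- Max receives $R_i^f(\alpha\beta)$.

Let $\gamma_i(y)$ be the value of this game in mixed strategies. Lemma 4 gives $\gamma_0(y)=1$ and $\gamma_t(y)=0$. The *score* of $y$ is
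$$\sigma(y)=\sum_{i=1}^{t-1}\gamma_i(y)\in[0,t-1].$$
Among words of one length, increasing $y$ only gives Max more moves, so $\sigma$ is nondecreasing. The score takes the place of the rank of the Hankel columns up to $y$, and the few columns at which it jumps take the place of a basis.

## 4 Building and Comparing Certificates

A word is *first* if it is the least word of its length. Every other word $y$ has a predecessor $y^-$ of the same length.

Given $r$, a *profile* for $y$ specifies, for each $0\le i\le t$, a number $c_i(y)$, a nonempty list $A_i(y)$ of moves of Max, and a nonempty list $B_i(y)$ of moves of Min. The numbers are multiples of $\eta$ in $[0,1]$, with $c_0(y)=1$ and $c_t(y)=0$. They are claimed game values, and the claimed score is $s(y)=\sum_{i=1}^{t-1}c_i(y)$.

**Definition 1.** A *certificate* consists of:

1. a number $r\geq1$, called its order, and for each $1\le r'<r$ a play of length $(r'+1)^2+1$;
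2. a set $J\subseteq\Sigma^{\le m}$ containing all first words of length at most $m$, from which we derive $K=J\cup(\Sigma J\cap\Sigma^{\le m})$;
3. profiles for $y$ and $y^-$, for every $y\in K$ that is not first.

For every $y\in K$ that is not first, we require that
$$s(y)-s(y^-)\ge1/2\quad\text{implies}\quad y\in J.\tag{1}$$

This definition mentions no function, and it can be checked in polynomial time. The *rows* of a certificate are $\varepsilon$ and the rows of all points occurring in it. Its *tests* are the words $uv\in\Sigma^m$ where $u$ is one of its rows and $v$ is in $K$ or is the column of one of its points.

**Definition 2.** A certificate of order $r$ is *honest* for $f$ if $f$ is total of order $r$, the plays in item 1 are obstructions to the respective numbers $r'$, and every profile satisfies, for all $i$,
$$\operatorname*{avg}_{\alpha\in A_i(y)}R_i^f(\alpha\beta)\ge c_i(y)-\eta\quad\text{for every move $\beta$ of Min},\tag{2}$$
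$$\operatorname*{avg}_{\beta\in B_i(y)}R_i^f(\alpha\beta)\le c_i(y)+\eta\quad\text{for every move $\alpha$ of Max}.\tag{3}$$

**Lemma 5.** *Every total function of order $r$ has an honest certificate of size polynomial in $m$ and $r$.*

*Proof.* The obstructions exist by the minimality of $r$. For every $y$ and $i$, let $c_i(y)$ be a multiple of $\eta$ nearest to $\gamma_i(y)$.

We obtain the lists by sampling, as in [1,15]. Draw $\ell$ moves independently from an optimal mixed strategy of Max. Against a fixed move of Min, Hoeffding's inequality bounds the probability of an average payoff below $\gamma_i(y)-\eta/2$ by $\exp(-\ell\eta^2/2)$. Min has at most $|\Sigma|^{mt}$ moves, so some list of length $\ell=O((m+1)t^3)$ satisfies (2). The same argument gives (3).

Let $J$ consist of the first words and all other $y\in\Sigma^{\le m}$ with $s(y)-s(y^-)\ge1/2$. We have $|s(y)-\sigma(y)|\le t\eta/2=1/16$, so the latter words satisfy $\sigma(y)-\sigma(y^-)\ge3/8$. On each level, $\sigma$ is nondecreasing with values in $[0,t-1]$. Therefore $|J|\le3t(m+1)$. We keep only the polynomially many profiles required by Definition 1. □

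We have no efficient test for honesty. However, when two functions conflict, we can always expose one of their certificates.

Let $Z\subseteq\Sigma^m$ be the set of conflicts of $f$ and $g$. Let $lead(u)$ be the least $v$ with $uv\in Z$, undefined if there is none.

**Proposition 1.** *Let $f,g$ be partial functions with $Z\ne\emptyset$. Let $\Phi,\Psi$ be certificates such that $f$ and $g$ are defined and equal on all tests of both. There is a polynomial-time procedure DUEL, with oracles for $f$, $g$ and $lead$, that names $\Phi$ or $\Psi$. If it names $\Phi$, then $\Phi$ is not honest for $f$. If it names $\Psi$, then $\Psi$ is not honest for $g$.*

*Proof.* Superscripts indicate the certificate to which an object belongs.

*Step 1: comparing the orders.* If a play in item 1 of a certificate is not an obstruction for the corresponding function, name that certificate. Otherwise these plays are obstructions for both functions, because their entries are tests. If the orders differ, there is thus an obstruction to the smaller one, and we name the certificate of smaller order. From now on, both certificates have the same $r$, $t$ and $\eta$.

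*Step 2: choosing a conflict.* Among the rows of both certificates, choose $u$ such that $v=lead(u)$ is defined and least. Such a row exists because $lead(\varepsilon)$ is defined. The conflict $uv$ is not a test, so $v\notin J^\Phi\cap J^\Psi$.

Let $y$ be the shortest suffix of $v$ outside $J^\Phi\cap J^\Psi$, and write $v=xy$. Then $y$ is not first, and in particular not empty. Removing its initial letter gives a word of $J^\Phi\cap J^\Psi$. Hence $y\in K^\Phi\cap K^\Psi$, and both certificates have profiles for $y$ and $y^-$.

Let $p$ be the point $(ux,y)$. For every $v'<y$ of length $|y|$, we have
$$uxv'\notin Z,\qquad u'v'\notin Z\ \text{ for all rows $u'$ of $\Phi$ or $\Psi$}.\tag{4}$$
The first claim holds because $xv'<v=lead(u)$. If the second failed, we would have $lead(u')\le v'<y\le v$, contrary to the choice of $u$.

*Step 3: playing the strategies against each other.* Consider the plays

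- $\alpha p\beta$, with $0\le i<t$, $\alpha\in A_i^\Phi(y^-)$ and $\beta\in B_{i+1}^\Psi(y)$;
- $\alpha\beta$, with $0<i<t$, $\alpha\in A_i^\Psi(y^-)$ and $\beta\in B_i^\Phi(y^-)$;

together with the plays obtained by exchanging $\Phi$ and $\Psi$. If $f$ or $g$ is undefined on one of their entries, it is not total, and we name its certificate.

Otherwise, $f$ and $g$ differ at the diagonal entry of $p$ and agree at every other position of these plays. Indeed:

- If the row and the column both come from $\alpha$, or both from $\beta$, the entry is a test.
- If the row comes from $\beta$ and the column from $p$, the entry is a test, because $y\in K^\Phi\cap K^\Psi$.
- If the row comes from $p$ or $\beta$ and the column from $\alpha$, that column is smaller than $y$, and (4) applies.

No other case arises, since the row of an entry never comes from an earlier point than its column.

For each $i$, we average over the plays of each kind and check the inequalities in
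$$c_i^\Phi(y^-)-\eta\ \le\ \operatorname{avg}R_i^f(\alpha p\beta)=\operatorname{avg}R_{i+1}^g(\alpha p\beta)\ \le\ c_{i+1}^\Psi(y)+\eta,\tag{5}$$
$$c_i^\Psi(y^-)-\eta\ \le\ \operatorname{avg}R_i^g(\alpha\beta)=\operatorname{avg}R_i^f(\alpha\beta)\ \le\ c_i^\Phi(y^-)+\eta.\tag{6}$$
We do the same with $(\Phi,f)$ and $(\Psi,g)$ exchanged. The equality in (5) is Lemma 3, and the one in (6) holds because all entries agree.

Each inequality follows from (2) or (3) if the certificate appearing in it is honest. For (5), note that $p\beta$ is a move of Min in the game for $(y^-,i)$, while $\alpha p$ is a move of Max in the game for $(y,i+1)$. So if an inequality fails, we name the certificate appearing in it.

*Step 4: some inequality fails.* Suppose that all of them hold. Sum (5) over $0\le i<t$ and (6) over $0<i<t$. With $c_0=1$, $c_t=0$ and $2t\eta=1/4$, we obtain
$$1+s^\Phi(y^-)\le s^\Psi(y)+\tfrac14,\qquad s^\Psi(y^-)\le s^\Phi(y^-)+\tfrac14.$$
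Thus $s^\Psi(y)-s^\Psi(y^-)\ge1/2$, and (1) gives $y\in J^\Psi$. The exchanged inequalities give $y\in J^\Phi$. This contradicts the choice of $y$.

The procedure makes one call to $lead$ per row and evaluates $\tilde\vartheta$ on polynomially many graphs of polynomial size, so it runs in polynomial time. □

The words that combine a row of one certificate with a column of the other need not be tests: where their values matter, (4) shows that $f$ and $g$ agree on them. This is why one set of examples will suffice against all competitors.

## 5 The Learning Algorithm

We first reduce transducers to Boolean functions. An *index* is a triple $(m,k,e)$ with $m\ge0$, $k\ge1$ and $e\in\Delta$. The *slice* of a hypothesis $C$ at this index is the partial function on $\Sigma^m$ whose value at $u$ is

- undefined, if $u\in L(D)\setminus dom(C)$;
- $1$, if $C(u)$ is defined and has $e$ as its $k$-th letter;
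- $0$, in all other cases.

**Lemma 6.** *For two hypotheses and an index $(m,k,e)$, their slices and the associated function $lead$ can be evaluated in time polynomial in $m$, $k$, $d$ and their sizes. If $C$ has $n$ states and domain $L(D)$, its slice is total and has order at most $2n(k+2)+d$.*

*Proof.* Simulate $C$ while counting up to $k-1$ output letters, and afterwards remember whether the $k$-th letter was $e$. For each bit $b$, this gives an NFA with $n(k+2)$ states for the words of $dom(C)$ with value $b$. The complement of $D$ accepts the remaining words of value $0$. Lemma 4(a) now bounds the order.

These automata also evaluate the slices. By products and union, they give an NFA of polynomial size for the conflicts of length $m$. From it we compute $lead(u)$ letter by letter, using reachability tests. □

The algorithm depends on the shape of the domain. Call $D$ *rich* if $L(D)\supseteq x\{y_0,y_1\}^*z$ for some words with $y_0\ne y_1$ and $|y_0|=|y_1|$. Call it *thin* if $L(D)$ is a finite union of sets $x_0y_1^*x_1\cdots y_j^*x_j$ with $j\le d$ and all $y_i$ nonempty.

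It is well known that one of the two cases holds. If a useful state has loops $c,c'$ with different initial letters, take $y_0=cc'$ and $y_1=c'c$. Otherwise, every strongly connected component of useful states is trivial or a simple cycle, and $D$ is thin.

**Rich domains.** A *proposal* consists of a hypothesis $C$, a number $\lambda$, and a certificate for length $m$ at every index $(m,k,e)$ with $m\le\lambda$ and $k\le(m+1)|C|+1$.

We write hypotheses and proposals explicitly as bit strings, with integers in unary. The *code* of a bit string $b_1\cdots b_j$ is the word $xy_{b_1}\cdots y_{b_j}z\in L(D)$.

A wrong proposal must not escape comparison by choosing $\lambda$ too small. Call an input $u$ of a sample $S$ a *witness against* $C$ if

- $C(u)$ is defined and $(u,C(u))\notin S$, and
- $(u',C(u'))\in S$ for every reduct $u'$ of $u$ in $dom(C)$.

Let $\Lambda_S(N)$ be the greatest length of a witness against a hypothesis of size at most $N$ whose code is an input of $S$. It is $0$ if there is no such witness.

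**Thin domains.** Here there are too few words for coding, so we read hypotheses off the examples. A *chain* of an example $(u,w)$ is given by factorizations $u=u_0u_1\cdots u_{2d}$ and $w=w_0w_1\cdots w_{2d}w'$, where $w_i=\varepsilon$ whenever $u_i=\varepsilon$. It denotes the set of pairs
$$(u_0u_1^{n_1}u_2\cdots u_{2d-1}^{n_d}u_{2d},\ \ w_0w_1^{n_1}w_2\cdots w_{2d-1}^{n_d}w_{2d}w'),\qquad n_1,\dots,n_d\ge0.$$
We identify the chain with a transducer of at most $|u|+d+2$ states. To build it, use a path for each even factor and a loop for each odd factor, then eliminate the moves with empty input and output. For fixed $D$, an example has polynomially many chains.

```
fun LEARN_D(S)                                    % D rich
1: let X be the set of proposals whose codes are inputs of S
2: retain a proposal (C, λ, ...) of X only if
      S ⊆ [[C]], and λ ≥ Λ_S(|C|), and
      each test of its certificates that lies in L(D) is an input of S
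3: for any two retained proposals, and any index at which both have
      a certificate and their slices conflict, do
      run DUEL and mark the proposal whose certificate is named
4: return UNION of the hypotheses of the retained unmarked proposals,
      listed by increasing size

fun LEARN_D(S)                                    % D thin
1: let X be the set of chains of examples (u, w) of S
2: retain the chains that are hypotheses and do not conflict with S
3: return UNION of the retained chains, listed by increasing |u|
```

**Fig. 1.** The learner for the domain $L(D)$.

The calls to DUEL in Fig. 1 meet the assumptions of Proposition 1. On a test outside $L(D)$, both slices are $0$. A test inside $L(D)$ is an input of $S$, and both hypotheses contain $S$.

By Theorem 2, Proposition 1 and Lemma 6, LEARN$_D$ runs in polynomial time on every sample. If consistency with every sample is required, as in [14], a result that does not contain $S$ can be replaced by a transducer with one path per example.

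## 6 Characteristic Samples

Let $M$ be a functional transducer with $n$ states that defines a function $\tau$ with domain $L(D)$. A hypothesis is either contained in $\tau$ or in conflict with $M$.

**Lemma 7.** *If $D$ is rich, then $\tau$ has a characteristic sample of size polynomial in $|M|$.*

*Proof.* By Lemmas 5 and 6, there is a proposal $\pi$ of polynomial size with hypothesis $M$ and $\lambda=2|M|^2$, all of whose certificates are honest for the slices of $M$.

Consider each $N\le|M|$ for which some hypothesis of size at most $N$ conflicts with $M$. Among these hypotheses, choose $C_N$ whose shortest conflict with $M$ is as long as possible, and let $u_N$ be such a shortest conflict. Lemma 1 gives $|u_N|<2|M|^2$.

Let $S$ be the restriction of $\tau$ to the following words:

- the code of $\pi$ and the tests of its certificates;
- the codes of the $C_N$, the words $u_N$, and their reducts.

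These are polynomially many words of polynomial length, so $S$ has polynomial size. Let $S'$ be a sample with $S\subseteq S'\subseteq\tau$.

*The proposal $\pi$ survives.* A witness in $S'$ against a hypothesis $C$ is a conflict of $C$ and $M$, and none of its reducts is one. By Lemma 1, $\Lambda_{S'}(|M|)<2|M|^2$. The other conditions of line 2 hold by construction, so $\pi$ is retained. Its certificates are honest, so it is never marked.

*Small wrong proposals are marked.* Consider a retained proposal with hypothesis $C$ and bound $\lambda$, where $N=|C|\le|M|$ and $C$ conflicts with $M$. Let $u$ be a shortest conflict, and put $m=|u|$. The word $u_N$ is a witness against $C_N$ in $S'$. Hence
$$m\le|u_N|\le\Lambda_{S'}(N)\le\lambda,\qquad m<2|M|^2.$$
Since $C(u)\ne M(u)$, there are $k\le|C(u)|+1$ and $e\in\Delta$ such that exactly one of these two words has $e$ as its $k$-th letter. Moreover,
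$$k\le(m+1)|C|+1\le(m+1)|M|+1.$$
So this proposal and $\pi$ both have a certificate at $(m,k,e)$, and their slices conflict at $u$. DUEL cannot name the certificate of $\pi$, so it names the other one.

The hypotheses of size at most $|M|$ passed to UNION are therefore contained in $\tau$, and $M$ is among them. Lemma 2 concludes the proof. □

**Lemma 8.** *If $D$ is thin, then $\tau$ has a characteristic sample of size polynomial in $|M|$.*

*Proof.* We first show that $\tau$ is a union of chains of examples $(u,w)\in\tau$ with $|u|\le\kappa n^2$, where $\kappa$ depends only on $D$. The argument is the usual one for unary NFAs.

Take a word $x_0y_1^{e_1}x_1\cdots y_j^{e_j}x_j$ of $L(D)$ and an accepting run of $M$ on it. Consider a block $y^e$ with $e\ge n$, and let $q_0,\dots,q_e$ be the states at the boundaries of its copies of $y$. We have $q_a=q_{a+c}$ for some $0\le a<a+c\le n$.

Let $b\ge0$ be least such that $b\equiv e-a\pmod c$ and $y^b$ labels a path from $q_a$ to $q_e$. Then $b\le e-a$. Also $b<nc$, since otherwise a state would repeat with the same number of copies read modulo $c$, and the path could be shortened. The block can thus be read from $q_0$ to $q_e$ as $y^a$, followed by $(e-a-b)/c$ turns of a loop on $y^c$, followed by $y^b$.

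Rearrange all blocks with $e\ge n$ in this way. Taking each chosen loop exactly once gives an example whose blocks have at most $n+n^2$ copies each. The loops determine a chain of this example, padded with empty factors if necessary. Every pair of the chain comes from a run of $M$, so the chain is contained in $\tau$. Its domain contains the original word, which proves the claim.

Now let $S$ be the restriction of $\tau$ to inputs shorter than $\ell=2n(\kappa n^2+d+2)$. There are $O(\ell^d)$ of them, so $S$ has polynomial size. Let $S'$ be a sample with $S\subseteq S'\subseteq\tau$. All the chains just constructed are retained.

Conversely, suppose that a chain of an example with $|u|\le\kappa n^2$ is a hypothesis not contained in $\tau$. By Lemma 1, it conflicts with $M$ at a word shorter than $\ell$, so it is discarded. The retained chains with $|u|\le\kappa n^2$ thus have union $\tau$, and Lemma 2 applies. □

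Lemmas 7 and 8 yield the main result.

**Theorem 4.** *For every DFA $D$, the rational functions with domain $L(D)$, represented by arbitrary functional transducers, are identified by LEARN$_D$ from polynomial time and data.*

Explicitly, LEARN$_D$ is deterministic and runs in polynomial time. Every functional transducer $M$ with domain $L(D)$ has a sample $S\subseteq[\![M]\!]$ of total length polynomial in $|M|$ such that, on each sample between $S$ and $[\![M]\!]$, the learner returns a functional transducer equivalent to $M$. The degrees of the polynomials depend on $D$ only when $D$ is thin.

**Corollary 1.** *The characteristic sample can be chosen polynomial in the size of a smallest DT$_\ell$ for the target. If $D$ is rich, the learner can also be made to return a smallest DT$_\ell$.*

*Proof.* The first claim follows from the translation in Section 2. For the second, add the example whose input is the code of a smallest DT$_\ell$. After running LEARN$_D$, return a smallest coded DT$_\ell$ that has domain $L(D)$ and no conflict with the learned transducer. The first condition is an equivalence test for unambiguous automata, which takes polynomial time [22]. The second is decided by applying Theorem 2 to the union. □

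**Corollary 2.** *An NFA for a regular language $L$ can be identified in polynomial time from positive and negative examples, with a characteristic sample polynomial in the combined size of any two NFAs for $L$ and $\Sigma^*\setminus L$.*

*Proof.* The union of the two NFAs, with final outputs $1$ and $0$ respectively, is a functional transducer with domain $\Sigma^*$. Apply Theorem 4, and extract an NFA for the output $1$ as in Lemma 6. □

**Conclusion and Future Work.** Once the domain is given, neither a normal form nor a bound on ambiguity is needed to learn rational functions from polynomial time and data. This settles the question of [5] for functional transducers and all representations that translate polynomially into them. The result concerns what the model allows and does not provide a practical inference method: on rich domains the learner relies on coded examples, and we prove that characteristic samples exist without constructing them efficiently. It remains open whether the coding can be avoided, and whether functional transducers are exactly learnable in polynomial time from translation and equivalence queries.

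## References

1. I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 199:339–355, 1994.
2. Q. Aristote. Active learning of deterministic transducers with outputs in arbitrary monoids. arXiv:2410.01590, 2024.
3. M.-P. Béal, O. Carton, C. Prieur, and J. Sakarovitch. Squaring transducers: an efficient procedure for deciding functionality and sequentiality. *TCS*, 292(1):45–63, 2003.
4. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3):506–530, 2000.
5. A. Boiret, A. Lemay, and J. Niehren. Learning rational functions. *DLT*, vol. 7410 of *LNCS*, 273–283, 2012.
6. M. Bojańczyk. Transducers with origin information. *ICALP*, 2014. arXiv:1309.6124.
7. A. Drucker. New limits to classical and quantum instance compression. *SIAM J. Comput.*, 44(5):1443–1479, 2015.
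8. E. Filiot, O. Gauwin, and N. Lhote. Logical and algebraic characterizations of rational transductions. *LMCS*, 15(4), 2019.
9. L. Fortnow, R. Impagliazzo, V. Kabanets, and C. Umans. On the complexity of succinct zero-sum games. *Comput. Complexity*, 17(3):353–376, 2008.
10. E. M. Gold. Complexity of automaton identification from given data. *Inform. and Control*, 37:302–320, 1978.
11. S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *JCSS*, 52(2):255–267, 1996.
12. M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1(2):169–197, 1981.
13. E. M. Gurari and O. H. Ibarra. A note on finite-valued and finitely ambiguous transducers. *Math. Syst. Theory*, 16:61–66, 1983.
14. C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27, 1997.
15. R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 734–740, 1994.
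16. L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 25(1):1–7, 1979.
17. A. Mendoza-Drosik. Nondeterministic functional transducer inference algorithm. arXiv:2011.05710, 2020.
18. J. Oncina, P. García, and E. Vidal. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Trans. PAMI*, 15:448–458, 1993.
19. J. Oncina and M. A. Varo. Using domain information during the learning of a subsequential transducer. *ICGI*, vol. 1147 of *LNAI*, 1996.
20. A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 10(1):81–93, 1990.
21. M. P. Schützenberger. Sur les relations rationnelles. *Automata Theory and Formal Languages*, vol. 33 of *LNCS*, 209–213, 1975.
22. R. E. Stearns and H. B. Hunt III. On the equivalence and containment problems for unambiguous regular expressions, regular grammars and finite automata. *SIAM J. Comput.*, 14(3):598–611, 1985.
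23. É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica*, 8(1):141–142, 1988.
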